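# Instability and Global Convergence of Best-Response Learning in Non-Stationary Linear-Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether the equilibrium of a non-stationary linear-quadratic mean-field game (LQ-MFG) can be learned by repeatedly best-responding to a linear forecast of the mean field. Zaman, Zhang, Miehling and Başar proved that it can under a contraction condition. Without that condition, the outcome depends on how the population's response is turned into the next forecast. For their update, we determine the sharp region containing the eigenvalues of the Jacobian at equilibrium, and we classify the stable plants for which these eigenvalues always lie in the open unit disc. On an open set of two-dimensional games, the update converges to the equilibrium from no other initial forecast, however it is damped. We then replace the update by a least-squares fit along the whole response. The resulting algorithm keeps every forecast stable and converges globally, at an explicit linear rate, whenever a stable equilibrium exists. We also give a guarantee for inexact best responses and finitely many agents.

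## I. Introduction

Mean-field games (MFGs) [4], [5] make learning in large populations tractable by splitting it into two tasks. A single agent learns a best response to a forecast of the population, and the forecast is then revised. On an infinite horizon, a non-stationary forecast is an infinite sequence, so it needs a finite description before reinforcement learning (RL) can be applied.

For LQ-MFGs, Zaman, Zhang, Miehling and Başar [1] use forecasts of the form $\bar Z_{t+1}=F\bar Z_t$. The best response then solves a regulator problem, and a *state aggregator* returns a new matrix $\mathcal T(F)$. They prove convergence under a norm condition that makes $\mathcal T$ a contraction.

We ask whether restricting forecasts to a matrix changes which equilibria can be learned. There is reason to expect that it does not: in this game, the best-response map on full trajectories is a proximal map, so its iterates converge however strong the coupling is. Nevertheless, we show that the restriction made in [1] can destroy convergence. We also show that the same restriction, made differently, preserves it.

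**Contribution.** There are three main results.

(**1**) We find the sharp region for the eigenvalues of the derivative of $\mathcal T$ at the equilibrium $F^*$ (Theorem 1). Their moduli have supremum $2/(1+\sqrt{1-\varrho^2})$ over games in which $F^*$ has spectral radius $\varrho\in(0,1)$. This always exceeds one.

(**2**) On an open set of games, the iteration fails from every initial forecast other than $F^*$, for all step sizes in $[0,1]$ (Theorem 2). No fixed momentum-type scheme is locally exponentially stable in all games (Corollary 1). Instability can occur for every stable state matrix outside three explicit families (Theorem 3).

(**3**) A least-squares aggregator, using the same forecasts and the same best responses, converges globally and linearly (Theorems 4 and 5). The only condition on the game is one that is necessary for a stable equilibrium to exist.

Both the instability and its remedy also occur for costs that are monotone in the sense of Lasry and Lions (Proposition 2).

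**Related Work.** The model and the operator $\mathcal T$ are those of [1], which builds on [6] and is extended to several populations in [3]. The scalar scheme of [2] also assumes a contraction, and its forecasts grow in dimension at each iteration. Without contraction, equilibria can be characterized by a second Riccati equation [7], which can be solved from data [8], [9]. Those methods solve an auxiliary control problem. Here agents only ever respond to a forecast under their own cost.

Best-response schemes that store the whole trajectory are known to converge on finite horizons under structural conditions [10], [11]. The proximal step in Theorem 4 is of this kind; see also [12]. Our aggregator borrows two further ideas: fitting a law of motion to simulated aggregates [13], and extracting a stabilizing gain from a state-action covariance matrix [14]. What we add is that such a fit never increases the error in the norm in which the best response contracts.

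In economics, $\mathcal T$ would be called the map from the perceived to the actual law of motion, and its damped stability is called E-stability [15], [16]. For general linear expectations models, uniqueness need not imply E-stability [17], [18]. Policy gradient can likewise fail in finite-player LQ games [19], although equilibria there are never purely repelling for the gradient flow [20]. We are not aware of an earlier determination of the spectrum of $\mathcal T$, or of a globally convergent best-response scheme with forecasts of fixed dimension for all of these games.

Section II recalls the game and derives an exact error equation. Section III presents the algorithm. Section IV contains the analysis, and Section V concludes.

## II. Linear-Quadratic Mean-Field Games

A generic agent has state $Z_t\in\mathbb R^m$ and control $U_t\in\mathbb R^p$. Given a mean-field trajectory $\bar Z$, its dynamics and running cost are
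$$Z_{t+1}=AZ_t+BU_t+W_t,\qquad c_t=\|Z_t-\bar Z_t\|_{C_Z}^2+\|U_t\|_{C_U}^2. \tag{1}$$
The variables $Z_0\sim\mathcal N(\nu_0,\Sigma_0)$ and $W_t\sim\mathcal N(0,\Sigma_w)$ are independent. As in [1], a *game* has $C_Z\succeq0$, $C_U\succ0$, $(A,B)$ controllable and $(A,C_Z^{1/2})$ observable. We write $\rho(\cdot)$ for the spectral radius, $w^H$ for the conjugate transpose, and $\mathbb S=\{F\in\mathbb R^{m\times m}:\rho(F)<1\}$ for the set of stable matrices.

Let $G=BC_U^{-1}B^\top$. Let $P$ be the unique positive definite solution of the Riccati equation below, and define $L$ and $D$ by
$$P=C_Z+A^\top P(I+GP)^{-1}A,\qquad L=(I+GP)^{-1}A,\qquad D=(I+GP)^{-1}G. \tag{2}$$
Then $L\in\mathbb S$ and $0\preceq D\preceq P^{-1}$. The best response to the forecast $\bar Z_t=F^t\nu_0$, $F\in\mathbb S$, is $U_t=-K_1Z_t-K_2(F)\bar Z_t$, where [1], [6]
$$K(F)=[K_1,\;K_2(F)]=(C_U+B^\top PB)^{-1}B^\top\Big[PA,\;-\sum_{j\ge0}(L^\top)^jC_ZF^{j+1}\Big]. \tag{3}$$
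The long-run average cost does not detect transients, so "best response" always means the controller (3), as it does in [1]. By standard tracking theory, its mean state and control $(x,u)$ uniquely minimize
$$\sum_{t\ge0}\|x_t-\bar Z_t\|_{C_Z}^2+\|u_t\|_{C_U}^2 \tag{4}$$
among square-summable solutions of $x_{t+1}=Ax_t+Bu_t$ with $x_0=\nu_0$.

The state aggregator of [1] returns
$$\mathcal T(F)=A-B\big(K_1+K_2(F)\big)=L+D\sum_{j\ge0}(L^\top)^jC_ZF^{j+1}. \tag{5}$$
A fixed point of $\mathcal T$ in $\mathbb S$ is called a *stable equilibrium*.

**Assumption 1.** $A$ has no eigenvalue of modulus one.

Under Assumption 1, there is a unique $\Pi\succeq0$ such that
$$\Pi=A^\top\Pi F^*,\qquad F^*:=(I+G\Pi)^{-1}A\in\mathbb S. \tag{6}$$
This is the stabilizing solution of the Riccati equation with zero state cost [21]. Put $C_*=C_U+B^\top\Pi B$ and $K_*=C_*^{-1}B^\top\Pi A$. Then $F^*=A-BK_*$, and completing the square gives
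$$\|u\|_{C_U}^2+\|Ax+Bu\|_\Pi^2=\|x\|_\Pi^2+\|u+K_*x\|_{C_*}^2. \tag{7}$$
Summing (7) along the optimal regulator trajectory for (2) shows that $Y:=P-\Pi\succeq0$. If $A$ is stable, then $\Pi=0$, $F^*=A$ and $Y=P$.

The first part of the next proposition is a discrete-time form of the known Riccati characterization [7]. The identity (8) is the basis of our analysis of $\mathcal T$.

**Proposition 1.** *A stable equilibrium exists if and only if Assumption 1 holds. It is then unique and equal to $F^*$, and for every $F\in\mathbb S$,*
$$\mathcal T(F)-F^*=\mathcal M_F(F-F^*),\qquad \mathcal M_F(E):=D\sum_{j\ge0}(L^\top)^jYEF^j. \tag{8}$$

*Proof.* For any matrix $X$ we have $P-X=P(I+GX)-(I+PG)X$. Hence, whenever $A=(I+GX)F$,
$$L^\top(P-X)F=L^\top PA-A^\top XF=P-C_Z-A^\top XF. \tag{9}$$
Let Assumption 1 hold. From (9) with $(X,F)=(\Pi,F^*)$, and from $(I+GP)(F^*-L)=GYF^*$, we obtain
$$Y=C_Z+L^\top YF^*,\qquad L=(I-DY)F^*. \tag{10}$$
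Substituting $C_Z=Y-L^\top YF^*$ gives
$$\sum_{j\ge0}(L^\top)^jC_ZF^{j+1}=YF^*+\sum_{j\ge0}(L^\top)^jY(F-F^*)F^j.$$
Since $L+DYF^*=F^*$, this proves (8), and in particular $\mathcal T(F^*)=F^*$.

Conversely, let $F=\mathcal T(F)\in\mathbb S$ and set $X=P-\sum_j(L^\top)^jC_ZF^j$. Multiplying (5) by $I+GP$ gives $A=(I+GX)F$. Since $P-X=C_Z+L^\top(P-X)F$, equation (9) yields
$$X=A^\top XF=F^\top XF+(XF)^\top G(XF).$$
This is a Lyapunov equation with stable $F$ and positive semidefinite forcing, so $X$ is symmetric and $X\succeq0$. Suppose $Aw=\lambda w$ with $w\ne0$ and $|\lambda|=1$. Then $Xw=F^\top XAw=\lambda F^\top Xw$, so $Xw=0$. It follows that $Fw=\lambda w$, which is impossible. Thus Assumption 1 holds, and uniqueness in (6) gives $F=F^*$. ∎

The contraction condition of [1] produces a stable equilibrium, so it implies Assumption 1.

By (8), the derivative of $\mathcal T$ at $F^*$ is $\mathcal M_{F^*}$. We call its eigenvalues the *multipliers* of the game.

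**Lemma 1.** *For $F\in\mathbb S$, the eigenvalues of $\mathcal M_F$ are those of the matrices $M(\lambda):=(I-\lambda L)^{-1}DY$, where $\lambda$ ranges over the eigenvalues of $F$. For $|\lambda|<1$, the number $\det(I-M(\lambda))$ is nonzero, and it is positive if $\lambda$ is real.*

*Proof.* Triangularizing $F$ makes $\mathcal M_F$ block triangular, with diagonal blocks $D(I-\lambda L^\top)^{-1}Y$. Transposing a block and permuting its factors cyclically gives $M(\lambda)$. By (10),
$$I-M(\lambda)=(I-\lambda L)^{-1}(I-DY)(I-\lambda F^*).$$
Here $L$ and $F^*$ are stable, and $I-DY=(I+GP)^{-1}(I+G\Pi)$ has positive determinant. ∎

## III. Least-Squares Aggregation for Non-stationary LQ-MFGs

We allow $k$ episodes per round, whose initial means are the columns of $\nu\in\mathbb R^{m\times k}$. The case $k=1$, $\nu=\nu_0$ is included. A *trajectory* is a square-summable sequence of matrices $(x_t,u_t)$ with $x_0=\nu$ and $x_{t+1}=Ax_t+Bu_t$. For sequences we write $\|x\|_C^2=\sum_t\operatorname{Tr}(x_t^\top Cx_t)$, and we omit $C$ when $C=I$.

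Suppose that each agent applies (3) to its own state and to the *forecast* $F^t\nu$. The population mean is then the trajectory
$$u_t=-K_1x_t-K_2(F)F^t\nu,\qquad x_{t+1}=Lx_t+(\mathcal T(F)-L)F^t\nu, \tag{11}$$
which we call the *response* to $F$. In general it obeys no first-order linear recursion. Its first transition is $x_1=\mathcal T(F)\nu$, so the aggregator (5) extrapolates from that transition alone. We fit all transitions:
$$\mathcal R(F):=\Big(\sum_{t\ge0}x_{t+1}x_t^\top\Big)\Big(\sum_{t\ge0}x_tx_t^\top\Big)^\dagger. \tag{12}$$
Here $\dagger$ denotes the pseudoinverse. This aggregator uses neither the model nor the agents' controls or costs. Algorithm 1 is its sampled version.

> **Algorithm 1: Best response with least-squares aggregation**
>
> 1. **Input:** number of rounds $R$, horizon $T$, number of agents $N$, initial means $\nu$.
> 2. **Initialize:** any $F^{(1)}\in\mathbb S$, for example $F^{(1)}=0$.
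> 3. For $r=1,\dots,R$:
>    - **Best-response step.** Learn gains $\hat K^{(r)}$ approximating $K(F^{(r)})$.
>    - **Population step.** For each column $\nu_i$ of $\nu$, run $N$ independent agents from $\mathcal N(\nu_i,\Sigma_0)$ under $U_t=-\hat K_1^{(r)}Z_t-\hat K_2^{(r)}(F^{(r)})^t\nu_i$. Record their average state as column $i$ of $\tilde x_t$, for $0\le t\le T$.
>    - **Aggregation step.** Set $F^{(r+1)}=\big(\sum_{t<T}\tilde x_{t+1}\tilde x_t^\top\big)\big(\sum_{t<T}\tilde x_t\tilde x_t^\top\big)^\dagger$.
> 4. **Output:** $\hat K^{(R)}$ and $F^{(R+1)}$.

The best-response step is the same $2m$-dimensional regulator problem that [1] treats by actor-critic. When $\nu\nu^\top\succ0$, the choice $T=1$, $N=\infty$ recovers the aggregator of [1].

## IV. Analysis

We first study $\mathcal T$ and then $\mathcal R$. Assumption 1 holds throughout.

### A. Multipliers of the state aggregator

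For $0\le\varrho<1$, define
$$\Omega_\varrho=\big\{\kappa\in\mathbb C:\ |1-\kappa|+\sqrt{1-\varrho^2}\,|\kappa|\le1\big\}.$$
Its point of largest modulus is $2/(1+\sqrt{1-\varrho^2})$. For $\varrho>0$, it contains a disc centered at $1$.

**Theorem 1.** *(a) For every game and every $F\in\mathbb S$, the eigenvalues of $\mathcal M_F$ lie in $\Omega_{\rho(F)}\setminus\{1\}$. In particular, the multipliers lie in $\Omega_{\rho(F^*)}\setminus\{1\}$.*

*(b) Let $0<\varrho<1$, and let $\kappa\ne1$ satisfy the inequality defining $\Omega_\varrho$ strictly. Then $\kappa$ is a multiplier of a game with $m=p=2$, $B=I$, $C_Z\succ0$ and $\rho(A)=\rho(F^*)=\varrho$.*

*Proof.* For real $s$ and complex $\zeta$, we will use the identity
$$|1-s\zeta|^2=|s-\zeta|^2+(1-s^2)(1-|\zeta|^2). \tag{13}$$

(a) Lemma 1 excludes $\kappa=1$, and $0\in\Omega_{\rho(F)}$. Let $\kappa\neq0$ be an eigenvalue. By Lemma 1, there are $w\ne0$ and $|\lambda|\le\rho(F)$ with
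$$DYw=\kappa(I-\lambda L)w. \tag{14}$$
The right side is nonzero, so $Yw\neq0$. Normalize $w$ so that $w^HYw=1$.

Put $\Theta=Y-YDY$. Since $0\preceq Y\preceq P$ and $0\preceq D\preceq P^{-1}$, we have $0\preceq\Theta\preceq Y$. By (10),
$$YL=\Theta F^*,\qquad F^{*\top}\Theta F^*=Y-C_Z\preceq Y.$$
Let $s=(w^H\Theta w)^{1/2}\in[0,1]$. The Cauchy–Schwarz inequality for the form $\Theta$ gives $|w^HYLw|\le s$. Thus $\lambda w^HYLw=s\zeta$ for some $\zeta$ with $|\zeta|\le\rho(F)$. Multiplying (14) by $w^HY$, we obtain
$$\kappa=\frac{1-s^2}{1-s\zeta},\qquad 1-\kappa=\frac{s(s-\zeta)}{1-s\zeta}. \tag{15}$$
By (13) and the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$s\,|s-\zeta|+\sqrt{1-s^2}\,\sqrt{(1-s^2)(1-|\zeta|^2)}\le|1-s\zeta|.$$
Dividing by $|1-s\zeta|$ gives $\kappa\in\Omega_{|\zeta|}\subset\Omega_{\rho(F)}$.

(b) Given a stable $A$ and a diagonal $\Delta$ with $0\prec\Delta\prec I$, set
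$$B=I,\qquad C_U=(\Delta^{-1}-I)^{-1},\qquad C_Z=I-A^\top\Delta A. \tag{16}$$
If $C_Z\succ0$, this is a game with $P=Y=I$, $F^*=A$ and
$$M(\lambda)=(I-\lambda\Delta A)^{-1}(I-\Delta).$$

Let $s=|1-\kappa|^{1/2}\in(0,1)$ and define $\zeta$ by (15). Then $|s-\zeta|=s|1-s\zeta|$, so (13) gives
$$1-|\zeta|^2=|1-s\zeta|^2=\frac{(1-|1-\kappa|)^2}{|\kappa|^2}>1-\varrho^2.$$
Hence $|\zeta|<\varrho$.

If $\zeta=0$, then $\kappa\in(0,1)$. Take $A=\varrho I$ and $\Delta=\delta I$. The multiplier is $(1-\delta)/(1-\delta\varrho^2)$, which covers $(0,1)$ as $\delta$ does.

If $\zeta\ne0$, put $a_0=|\zeta|/(s\varrho)$ and $\phi_0=\arg\zeta$. Since $sa_0<1$, we can fix $b>0$ with $s^2(a_0^2+b^2)<1$. Consider
$$A=\begin{pmatrix}a&b\\-|a-\varrho e^{i\phi}|^2/b&\ 2\varrho\cos\phi-a\end{pmatrix},\qquad \Delta=\begin{pmatrix}s^2&0\\0&\delta\end{pmatrix}.$$
The eigenvalues of $A$ are $\varrho e^{\pm i\phi}$, and $C_Z\succ0$ for $(a,\phi,\delta)$ near $(a_0,\phi_0,0)$. At $\delta=0$, the matrix $M(\varrho e^{i\phi})$ is triangular, with eigenvalues
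$$1\qquad\text{and}\qquad\frac{1-s^2}{1-s^2\varrho ae^{i\phi}}.$$
At $(a_0,\phi_0)$ the second eigenvalue equals $\kappa$. It is simple, so it depends smoothly on $(a,\phi,\delta)$. Its derivative in $(a,\phi)$ is invertible because $a_0>0$. By the implicit function theorem, for every small $\delta>0$ there is a nearby $(a,\phi)$ at which it equals $\kappa$. ∎

### B. Non-convergence of the state aggregator

Damping is the usual remedy for an unstable fixed-point iteration. It replaces the update by
$$F^{(r+1)}=(1-\alpha_r)F^{(r)}+\alpha_r\mathcal T(F^{(r)}),\qquad 0\le\alpha_r\le1. \tag{17}$$
The choice $\alpha_r=1$ is the algorithm of [1] with exact best responses, and $\alpha_r=1/(r+1)$ is fictitious play on the matrix $F$. The step sizes below are arbitrary, so they may be chosen adaptively or with knowledge of the model.

**Theorem 2.** *For every $\varrho\in(0,1)$ there is a game with $m=p=2$ and $\rho(A)=\varrho$ such that it, and every sufficiently close game, has the following property. No sequence in $\mathbb S$ that satisfies (17) with $F^{(1)}\ne F^*$ converges to $F^*$.*

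*Proof.* Apply the construction of Theorem 1(b) to a real $\kappa>1$. Then $\zeta>0$, so we may keep $\phi=0$ and apply the implicit function theorem in $a$ alone. The only eigenvalue of $A$ is now $\varrho$. The real matrix $M(\varrho)$ has a second real eigenvalue $\kappa'$, and Lemma 1 gives $(1-\kappa)(1-\kappa')>0$. Hence $\kappa'>1$.

Thus $A$ is stable, $D$ and $Y$ are invertible, and all multipliers have real part greater than one. These properties persist in nearby games.

Let $E_r=F^{(r)}-F^*$. By (8),
$$E_{r+1}=\big[(1-\alpha_r)I+\alpha_r\mathcal M_{F^{(r)}}\big]E_r.$$
By Lemma 1, the eigenvalues of $\mathcal M_{F^{(r)}}$ are nonzero. By Theorem 1(a), they therefore have positive real part. The operator in brackets is then invertible, so $E_r\ne0$ for all $r$.

All eigenvalues of $\mathcal M_{F^*}-I$ have positive real part. Lyapunov's theorem and continuity provide an inner product, a constant $c>0$ and a neighborhood of $F^*$ on which $\langle E,(\mathcal M_F-I)E\rangle\ge c\langle E,E\rangle$ for all $E$. Whenever $F^{(r)}$ lies in this neighborhood,
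$$\langle E_{r+1},E_{r+1}\rangle\ge(1+2c\alpha_r)\langle E_r,E_r\rangle.$$
A sequence of nonzero errors with this property cannot tend to zero. ∎

The forecasts themselves also fail to converge to the equilibrium trajectory if $\nu_0$ and $F^*\nu_0$ are linearly independent. In that case, convergence at times $1$ and $2$ would force $F^{(r)}\to F^*$.

**Example 1.** Take $B=I$ and
$$A=\begin{pmatrix}9/5&1\\-1&-1/5\end{pmatrix},\quad C_U=\begin{pmatrix}1/4&0\\0&1/34\end{pmatrix},\quad C_Z=\frac1{875}\begin{pmatrix}283&-320\\-320&699\end{pmatrix}.$$
This is (16) with $\Delta=\operatorname{diag}(1/5,1/35)$, and $A$ has the double eigenvalue $4/5$. The multipliers are $1/(1-\theta)$, where
$$\det\big(I-\tfrac45A+\theta G\big)=136\,\theta^2-\tfrac{258}{25}\theta+\tfrac{81}{625}=0. \tag{18}$$
The roots are $3/50$ and $27/1700$, so the multipliers are $50/47$ and $1700/1673$. The conclusion of Theorem 2 therefore holds for this game, even though its equilibrium mean control is zero.

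Next, consider any scheme that updates finitely many stored matrices through fixed linear combinations and evaluations of $\mathcal T$, and that is at rest at fixed points of whichever map it is applied to. Heavy-ball, optimistic and extragradient iterations are examples. The linearization of such a scheme at $F^*$ is $\mathsf Q(\mathcal M_{F^*})$ for some matrix polynomial $\mathsf Q$. Applying the scheme to the identity map shows that $\mathsf Q(1)$ has eigenvalue one.

**Corollary 1.** *For each such scheme and each $\varrho\in(0,1)$, there is a game with $m=2$ and $\rho(A)=\varrho$ in which the scheme is not locally exponentially stable at $F^*$.*

*Proof.* By Theorem 1(b), every point of a small circle centered at $1$ is a multiplier of such a game. If the scheme were exponentially stable in all of them, then $\rho(\mathsf Q(\kappa))<1$ on this circle. By compactness, $\mathsf Q(\kappa)^n\to0$ uniformly there. The maximum principle would give $\mathsf Q(1)^n\to0$, a contradiction. ∎

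We now determine which stable plants are immune to this instability.

**Theorem 3.** *Let $A\in\mathbb S$. The multipliers lie in the open unit disc for every game with state matrix $A$ if and only if one of the following holds:*

1. *$A$ is a multiple of the identity;*
2. *$A$ is nilpotent;*
3. *$m=2$ and $A$ has eigenvalues $\pm i\omega$ for some real $\omega\neq0$.*

*For every other $A\in\mathbb S$, some game with $B=I$ has a multiplier with real part greater than one.*

*Proof.* Here $F^*=A$ and $M(\lambda)=(I-\lambda A+GP)^{-1}GP$.

Suppose $\kappa$ is a multiplier with $|\kappa|\ge1$. Since $\kappa\ne1$, the number $\theta=1-1/\kappa$ has positive real part, and
$$\det(I-\lambda A+\theta GP)=0$$
for some eigenvalue $\lambda$ of $A$. The eigenvalues of $GP$ are real and nonnegative. In cases 1 and 2, $I-\lambda A$ is a positive multiple of $I$, so the determinant cannot vanish. In case 3, the determinant divided by $\theta$ equals
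$$\frac{1-\omega^4}{\theta}+\operatorname{Tr}(GP)+\lambda\operatorname{Tr}(AGP)+\theta\det(GP).$$
Since $\lambda$ is imaginary, this has positive real part. This proves sufficiency.

Now let $A$ belong to none of the three families. We first find an eigenvalue $\lambda$ of $A$ and real matrices $\Phi,\Psi$ such that $\Psi^\top\Phi=I$ and $\Psi^\top A\Phi$ has eigenvalue $2/\lambda$.

- Suppose some eigenvalue $\lambda$ is real and nonzero. Choose a vector $\Phi$ such that $\Phi$ and $A\Phi$ are independent. Then $\Psi^\top A\Phi$ can be prescribed freely.
- Suppose $\lambda$ is a nonreal eigenvalue and the minimal polynomial has degree at least three. Choose $y$ with $y,Ay,A^2y$ independent, and set $\Phi=[y,Ay]$. Then $\Psi^\top A\Phi$ is a companion matrix whose second column is free, so it can be given eigenvalues $2/\lambda$ and $2/\bar\lambda$.
- Suppose $\lambda$ is nonreal, the minimal polynomial is quadratic, and $m\ge4$. Then $A$ is similar to a direct sum of at least two $2\times2$ blocks without real eigenvectors. Hence there is a two-column $\Phi$ with $[\Phi,A\Phi]$ of rank four, and all of $\Psi^\top A\Phi$ is free.

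In the remaining case, $m=2$ and $\lambda$ is nonreal with $\operatorname{Re}\lambda\ne0$. There we argue as in the first item and prescribe $\Psi^\top A\Phi=2/\operatorname{Re}\lambda$ instead.

In every case, $J=\Phi\Psi^\top$ is a real projection, and $J(I-\lambda A)$ has an eigenvalue with real part $-1$. Put $X=J+\delta(I-J)$. For small $\delta>0$, the matrix $X(I-\lambda A)$ still has an eigenvalue $\xi$ with $\operatorname{Re}\xi<0$.

Write $X=O\Lambda O^{-1}$, with $O$ real and $\Lambda$ positive diagonal. For $\tau>0$, set
$$B=I,\quad C_U^{-1}=G=O\Lambda^{-1}O^\top,\quad P=\tau(OO^\top)^{-1},\quad C_Z=P-A^\top(P^{-1}+G)^{-1}A.$$
For large $\tau$ we have $C_Z\succeq P-A^\top G^{-1}A\succ0$, so this is a game with Riccati solution $P$. Since $GP=\tau X^{-1}$,
$$M(\lambda)=\big(I+\tau^{-1}X(I-\lambda A)\big)^{-1}.$$
Its eigenvalue $(1+\xi/\tau)^{-1}$ has real part greater than one for large $\tau$. ∎

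### C. Global convergence of least-squares aggregation

To each trajectory we attach the *coordinate* $v_t=C_*^{1/2}(u_t+K_*x_t)$. Then $x_{t+1}=F^*x_t+BC_*^{-1/2}v_t$. Since $F^*$ is stable, trajectories correspond bijectively to square-summable sequences $v$. Using (7),
$$x=x^*+\mathcal Gv,\qquad \|u\|_{C_U}^2=\operatorname{Tr}(\nu^\top\Pi\nu)+\|v\|^2. \tag{19}$$
Here $x_t^*=(F^*)^t\nu$, and $\mathcal G$ is the bounded causal operator with transfer function $(zI-F^*)^{-1}BC_*^{-1/2}$.

The next lemma shows that a least-squares fit never increases $\|v\|$, although computing the fit requires no knowledge of $K_*$.

**Lemma 2.** *Let $(x,u)$ be a trajectory with coordinate $v$. Put $\Sigma=\sum_tx_tx_t^\top$ and $F'=(\sum_tx_{t+1}x_t^\top)\Sigma^\dagger$.*

*(a) $F'\in\mathbb S$ and $\nu\nu^\top+F'\Sigma F'^\top\preceq\Sigma$.*

*(b) The forecast $\hat x_t=(F')^t\nu$ is the state of a trajectory whose coordinate satisfies $\|\hat v\|\le\|v\|$.*

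*(c) If $\nu\nu^\top\succeq\sigma^2I$ with $\sigma>0$, then $\|F'-F^*\|_2\le\sigma^{-1}\|BC_*^{-1/2}\|_2\,\|v\|$.*

*Proof.* Let $K'=-(\sum_tu_tx_t^\top)\Sigma^\dagger$, and define the residuals $e_t=x_{t+1}-F'x_t$ and $h_t=u_t+K'x_t$. The normal equations give $\sum_te_tx_t^\top=0$ and $\sum_th_tx_t^\top=0$. Since $\sum_tx_{t+1}x_{t+1}^\top=\Sigma-\nu\nu^\top$, it follows that
$$\Sigma=\nu\nu^\top+F'\Sigma F'^\top+\sum_te_te_t^\top. \tag{20}$$
Suppose $w^HF'=\lambda w^H$ with $w\ne0$ and $|\lambda|\ge1$. Evaluating (20) at $w$ forces $w^H\nu=0$ and $w^He_t=0$ for all $t$. By induction, $w^Hx_t=0$ for all $t$. The definition of $F'$ then gives $w^HF'=0$, a contradiction. This proves (a).

The columns of $\hat x_t$ lie in the range of $\Sigma$. On that subspace, $F'=A\Sigma\Sigma^\dagger-BK'$ agrees with $A-BK'$. Hence $(\hat x,-K'\hat x)$ is a trajectory. Iterating the inequality in (a) gives $\sum_t\hat x_t\hat x_t^\top\preceq\Sigma$.

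Set $H=C_*^{1/2}(K_*-K')$. Then $\hat v_t=H\hat x_t$ and $v_t=Hx_t+C_*^{1/2}h_t$. Therefore
$$\|\hat v\|^2\le\operatorname{Tr}(H\Sigma H^\top)=\|v\|^2-\|h\|_{C_*}^2,$$
which proves (b). Under the hypothesis of (c), $\Sigma\succeq\sigma^2I$. Hence $\|H\|_2\le\|v\|/\sigma$ and $F'-F^*=BC_*^{-1/2}H$. ∎

Let $V(F)$ be the norm of the coordinate of the response (11). This number also bounds the incentive to deviate. If the population follows that response, then by (19) no agent can lower the cost (4), evaluated against the realized mean, by more than $V(F)^2$. Define
$$\gamma=\max_{|z|=1}\big\|C_Z^{1/2}(zI-A)^{-1}BC_U^{-1/2}\big\|_2,\qquad q=\frac{\gamma^2}{1+\gamma^2}<1.$$

**Theorem 4.** *For every $\nu$ and every $F\in\mathbb S$,*
$$\mathcal R(F)\in\mathbb S\qquad\text{and}\qquad V(\mathcal R(F))\le q\,V(F).$$
*Consequently, from any $F^{(1)}\in\mathbb S$, the iterates $F^{(r+1)}=\mathcal R(F^{(r)})$ satisfy*
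$$\Big(\sum_{t\ge0}\big\|(F^{(r+1)})^t\nu-(F^*)^t\nu\big\|_F^2\Big)^{1/2}\le\|\mathcal G\|\,q^{r-1}V(F^{(1)}).$$
*If $\nu\nu^\top\succeq\sigma^2I$ with $\sigma>0$, then also*
$$\|F^{(r+1)}-F^*\|_2\le\sigma^{-1}\|BC_*^{-1/2}\|_2\,q^{r-1}V(F^{(1)}).$$

*Proof.* Apply Lemma 2 to the response to $F$. The matrix $\mathcal R(F)$ is stable, and its forecast is $x^*+\mathcal G\hat v$ with $\|\hat v\|\le V(F)$.

Put $\mathcal W=C_Z^{1/2}\mathcal G$. By (4) and (19), the coordinate $v'$ of the response to $\mathcal R(F)$ minimizes $\|\mathcal W(v'-\hat v)\|^2+\|v'\|^2$. Hence
$$v'=(I+\mathcal W^*\mathcal W)^{-1}\mathcal W^*\mathcal W\hat v,\qquad \|v'\|\le\frac{\|\mathcal W\|^2}{1+\|\mathcal W\|^2}\,\|\hat v\|.$$

It remains to show that $\|\mathcal W\|\le\gamma$. Fix $|z|=1$ and $\eta\in\mathbb C^p$. Set $x=(zI-F^*)^{-1}BC_*^{-1/2}\eta$ and $u=C_*^{-1/2}\eta-K_*x$. Then $zx=Ax+Bu$, so (7) gives $\|u\|_{C_U}=\|\eta\|$. Since $x=(zI-A)^{-1}Bu$, we obtain $\|C_Z^{1/2}x\|\le\gamma\|\eta\|$. Parseval's identity now gives $\|\mathcal W\|\le\gamma$.

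The two error bounds follow from (19) and from parts (b) and (c) of Lemma 2. ∎

The factor $q$ cannot be improved as a function of $\gamma$. In the scalar game with $A=0$, $B=C_U=1$ and $C_Z=\gamma^2$, we have $V(F)=q|F\nu|/\sqrt{1-F^2}$ and $\mathcal R(F)=qF+O(F^3)$.

### D. Non-asymptotic convergence

We now allow approximate best responses, a finite horizon and a finite population. The accuracy of the single-agent learner is a hypothesis, so the result does not depend on which learner is used.

**Theorem 5.** *Let $\nu\nu^\top\succ0$ and $F^{(1)}\in\mathbb S$. There is a constant $c$, depending only on the model, $\nu$ and $F^{(1)}$, with the following property. Let $0<\epsilon\le1/c$ and $0<\beta<1$. Suppose that $\|\hat K^{(r)}-K(F^{(r)})\|_2\le\epsilon$ whenever $F^{(r)}\in\mathbb S$, and that*
$$c\log(1/\epsilon)\le T\le1/\epsilon,\qquad N\ge c\,\epsilon^{-2}\log(RT/\beta).$$
*Then, with probability at least $1-\beta$, all iterates of Algorithm 1 are stable and*
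$$\|F^{(r+1)}-F^*\|_2+V(F^{(r+1)})\le c\,(q^{r-1}+\epsilon),\qquad 1\le r\le R.$$

*Proof.* Below, $C$ denotes constants with the same dependence as $c$.

We first confine the exact updates to a compact set. Put $\bar V=V(F^{(1)})+1$ and $b=\|x^*\|+\|\mathcal G\|\bar V$. If $V(F)\le\bar V$, then (19) and Lemma 2(a) place $\mathcal R(F)$ in
$$\mathcal C=\{F':\ \nu\nu^\top+F'\Sigma F'^\top\preceq\Sigma\ \text{ for some }\Sigma\succeq0\text{ with }\operatorname{Tr}\Sigma\le b^2\}.$$
Since $\nu\nu^\top\succ0$, this is a compact subset of $\mathbb S$. Fix a compact neighborhood $\mathcal C'\subset\mathbb S$ of $\mathcal C\cup\{F^{(1)}\}$.

Under gains $K=[K_1,K_2]$, the mean and the forecast evolve jointly by the matrix
$$\Gamma=\begin{pmatrix}A-BK_1&-BK_2\\0&F\end{pmatrix}.$$
For $F\in\mathcal C'$ and $K$ within a small fixed distance of $K(F)$, these matrices lie in a compact set of stable matrices. Hence there is $\rho_1<1$ such that any two of them satisfy
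$$\|\Gamma^t\|_2\le C\rho_1^t,\qquad \|\Gamma^t-\tilde\Gamma^t\|_2\le Ct\rho_1^{t-1}\|\Gamma-\tilde\Gamma\|_2. \tag{21}$$
The second bound follows from the first by telescoping. Since $K(\cdot)$ is smooth, (21) shows that $V$ is Lipschitz on $\mathcal C'$.

Next, consider a round with $F^{(r)}\in\mathcal C'$, and let $x$ be the exact response. Write $\tilde x_t=x_t+d_t+\xi_t$, where $d_t$ is the effect of the gain error and $\xi_t$ is the sampling noise. By (21),
$$\|x_t\|_F\le C\rho_1^t,\qquad \sum_t\|d_t\|_F\le C\epsilon.$$
Conditionally on the past and on $\hat K^{(r)}$, each entry of $\xi_t$ is a centered Gaussian with variance at most $C/N$. For large $c$, a union bound gives $\max_{t\le T}\|\xi_t\|_F\le\epsilon$ except with probability $\beta/R$.

On this event, each sum in the aggregation step differs from the corresponding sum in (12) by at most $C(\epsilon+T\epsilon^2+\rho_1^T)\le C\epsilon$. The exact Gram matrix dominates $\nu\nu^\top\succ0$. For small $\epsilon$ we therefore have
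$$\|F^{(r+1)}-\mathcal R(F^{(r)})\|_2\le C\epsilon. \tag{22}$$

Finally, suppose inductively that $F^{(r)}\in\mathcal C'$ and $V(F^{(r)})\le\bar V$. For small $\epsilon$, (22) gives $F^{(r+1)}\in\mathcal C'$. Theorem 4 and the Lipschitz bound then give
$$V(F^{(r+1)})\le qV(F^{(r)})+C\epsilon\le\bar V.$$
With probability at least $1-\beta$, this holds in all $R$ rounds, and so
$$V(F^{(r)})\le q^{r-1}V(F^{(1)})+\frac{C\epsilon}{1-q},\qquad r\le R+1.$$
Lemma 2(c) and (22) complete the proof. ∎

Accuracy $O(\epsilon)$ thus requires $O(\log(1/\epsilon))$ calls to the single-agent learner. The aggregation uses $O(\epsilon^{-2})$ agent transitions, up to logarithmic factors.

### E. Monotone costs

The cost (1) rewards imitation, which might seem to be the cause of the instability. To test this, let $A$ be stable and use the congestion cost
$$c_t=2Z_t^\top S\bar Z_t+\|U_t\|_{C_U}^2,\qquad S\succ0. \tag{23}$$
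This cost is monotone in the sense of [5]. The response to a forecast $\bar x$ minimizes $2\langle x,S\bar x\rangle+\|u\|_{C_U}^2$, and the state aggregator becomes
$$\mathcal T_S(F)=A-G\sum_{j\ge0}(A^\top)^jSF^{j+1}.$$
Redefine $\Pi$ as the stabilizing solution of $\Pi=S+A^\top\Pi(I+G\Pi)^{-1}A$. Define $F^*,K_*,C_*,\mathcal G$ and the coordinate $v$ from this $\Pi$ as before. Let $\gamma_S$ be $\gamma$ with $S$ in place of $C_Z$.

**Proposition 2.** *(a) $F^*$ is a fixed point of $\mathcal T_S$. For some game (23) with $m=3$, the derivative there has eigenvalue $50/3$. In that game, $F^*$ is unstable under every constant damping $\alpha\in(0,1]$.*

*(b) Consider any game (23), and let $0<\alpha\le2/(2+\gamma_S^2)$. In the first round, apply the fit (12) to the response. In later rounds, apply it to $(1-\alpha)\hat x+\alpha x$, where $\hat x$ is the current forecast and $x$ is its response. From every $F^{(1)}\in\mathbb S$, the forecasts remain stable and converge to $x^*$ in $\ell^2$ with error $O((1-\alpha)^r)$.*

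*Proof.* (a) We have $S=\Pi-A^\top\Pi F^*$ and $F^*=A-G\Pi F^*$. The substitution used for (8) therefore gives
$$\mathcal T_S(F)-F^*=-G\sum_{j\ge0}(A^\top)^j\Pi(F-F^*)F^j.$$
As in Lemma 1, the multipliers are the roots of $\det(\kappa(I-\lambda A)+G\Pi)=0$, where $\lambda$ ranges over the eigenvalues of $F^*$.

Take $A,B,C_U$ from Example 1, and let $S$ be the matrix $C_Z$ given there. Append a decoupled scalar block with $A=9/10$, $B=1$, $C_U=8$ and $S=7/25$. Then $\Pi=I$, and the appended block gives $F^*$ the eigenvalue $4/5$. By (18), $\kappa=1/\theta=50/3$ is a multiplier.

(b) Lemma 2 holds for the new coordinate, with the same proof. After the first round, the forecast is therefore the state of a trajectory with some coordinate $\hat v$. Completing the square now gives
$$\|x\|_S^2+\|u\|_{C_U}^2=\operatorname{Tr}(\nu^\top\Pi\nu)+\|v\|^2.$$
Up to a constant, the agent's objective is thus $\|v\|^2-\|\mathcal G(v-\hat v)\|_S^2$.

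Let $\mathcal H=I-\mathcal G^*S\mathcal G$. For a trajectory starting at zero, $\langle v,\mathcal Hv\rangle=\|u\|_{C_U}^2$ and $\|x\|_S\le\gamma_S\|u\|_{C_U}$. Hence $(1+\gamma_S^2)^{-1}I\preceq\mathcal H\preceq I$, and the response has coordinate $\hat v-\mathcal H^{-1}\hat v$.

The mixed trajectory has coordinate $(I-\alpha\mathcal H^{-1})\hat v$. By the choice of $\alpha$, its norm is at most $(1-\alpha)\|\hat v\|$. By Lemma 2, the fit is stable and does not increase this norm. ∎

## V. Concluding Remarks

Linear forecasts suffice for learning every stable equilibrium of the non-stationary LQ-MFG by best responses, but the choice of aggregator matters. Extrapolating the first transition of the response can make the equilibrium repelling, and damping then does not help. Fitting the whole response preserves both the stability of the forecast and the contraction of the best response.

Theorem 3 concerns local behavior, and the global dynamics of $\mathcal T$ in the unstable games remain to be described. Our convergence proofs use the symmetry of the coupling. Whether a similar aggregator exists for nonsymmetric monotone couplings is left open.
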